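\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\Large Null controllability of stochastic complex Ginzburg--Landau equations with gauge-invariant superlinear terms by a distributed diffusion control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Gao and Yuan proved that the forward stochastic complex Ginzburg--Landau equation with globally Lipschitz nonlinearities is null controllable by two controls: a localized one in the drift, and one in the diffusion acting on the whole domain. We add to the drift a term $\kappa|y|^{p-1}y$, with any $p>1$ and any complex $\kappa\ne0$, focusing or not. For principal coefficients bounded in $W^{2,\infty}$, we show that the diffusion control alone steers every bounded initial state to zero, in any time and any dimension. Initial states in $L^q$ are allowed if $q\ge2$ and $q>n(p-1)/2$. The result for bounded states extends to gauge-invariant, locally Lipschitz terms $F$ of arbitrarily fast growth. When $F$ is the only lower order drift term and the principal part is deterministic, we obtain an exact criterion: the diffusion control steers all bounded states to zero in every time if and only if $F(z)-cz$ is unbounded for each $c\in\CC$.
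\end{abstract}

\noindent{\it Key Words: null controllability, stochastic Ginzburg--Landau equation, superlinear nonlinearity, diffusion control, analytic martingale}

\section{Introduction and Main Results}

The complex Ginzburg--Landau equation governs the amplitude of a wave near the onset of an oscillatory instability; see \cite{AK}. In applications its nonlinearity is cubic or quintic, and commutes with rotations of the complex plane. This paper concerns the null controllability of the stochastic equation with nonlinearities of this kind.

Let $G\subset\mathbb R^n$, $n\geq1$, be a bounded domain of class $C^2$, and let $G_0\subset G$ be open and nonempty. For $T>0$ write $Q=(0,T)\times G$ and $\Sigma=(0,T)\times\partial G$. Functions take complex values unless we say otherwise. In differential expressions $y_j$ stands for $\partial y/\partial x_j$. The norm of $L^q$ is written $\|\cdot\|_q$, and $\chi_A$ is the indicator of a set $A$. We write $\pi_r$ for the nearest-point projection of $\CC$ onto $\{|z|\le r\}$; it is $1$-Lipschitz.

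Let $B$ be a real Brownian motion on a complete probability space $(\Omega,\mathcal F,\PP)$, with augmented natural filtration $\{\mathcal F_t\}$. The subscript $\mathbb F$ marks spaces of progressively measurable processes, and
\[
\mathcal H_T=L^2_{\mathbb F}(\Omega;C([0,T];L^2(G)))\cap L^2_{\mathbb F}(0,T;H^1_0(G)).
\]
Since $\mathcal F_0$ is trivial, states at time $0$ are deterministic.

Given $a>0$ and $b\in\mathbb R$, put $\cA y=(a+\ii b)\sum_{j,k=1}^n(a^{jk}y_j)_k$. We study the system
\begin{equation}\label{eq}
\left\{
\begin{aligned}
&\dd y-\cA y\,\dd t=[F(y)+f(\omega,t,x,y)+\chi_{G_0}h]\dd t
+[g(\omega,t,x,y)+H]\dd B(t)&&\text{in }Q,\\
&y=0&&\text{on }\Sigma,\\
&y(0)=y_0&&\text{in }G,
\end{aligned}\right.
\end{equation}
with controls $h$ and $H$. The coefficients are given for all $t\ge0$ and satisfy the following assumptions.
\begin{description}
\item[$(H_1)$] The $a^{jk}=a^{kj}$ are real and progressively measurable. There are constants $s_0,s_1>0$ such that $\|a^{jk}(\omega,t,\cdot)\|_{W^{2,\infty}(G)}\le s_1$ and $\sum_{j,k}a^{jk}\xi^j\xi^k\ge s_0|\xi|^2$ for all $(\omega,t,x)$ and all $\xi\in\mathbb R^n$.
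\item[$(H_2)$] $F:\CC\to\CC$ is locally Lipschitz and gauge-invariant, that is, $F(e^{\ii\vartheta}z)=e^{\ii\vartheta}F(z)$ for $\vartheta\in\mathbb R$.
\item[$(H_3)$] $f$ and $g$ are progressively measurable. They are Lipschitz in the last variable on bounded subsets of $\CC$, uniformly in $(\omega,t,x)$. Moreover $f(\cdot,0)=0$, and $g(\cdot,0)\in L^2_{\mathbb F}(0,T;L^2(G))$ for all $T$.
\end{description}
By $(H_2)$, $F(0)=0$ and $F(z)=\phi(|z|)z$ for $z\neq0$, where $\phi(r)=F(r)/r$. For $r>0$ we measure the departure of $F$ from linearity, and the size of $f$, by
\[
\Lambda(r)=\frac r8\max_{r\le R\le2r}|\phi(R)-\phi(r)|,\qquad
\mu(r)=\sup_{\omega,t,x}\ \sup_{|z|\le r}|f(\omega,t,x,z)|.
\]
The last assumption compares the two. It involves no sign condition and no upper bound on $F$.
\begin{description}
\item[$(H_4)$] $\displaystyle\limsup_{r\to\infty}\frac{\Lambda(r)}{1+\mu(3r)}=\infty$.
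\end{description}

\begin{remark}
If $F$, $f$, $g$ are globally Lipschitz, the variational theory \cite[Chapter 4]{LiuR} gives a unique solution of \eqref{eq} in $\mathcal H_T$ for square integrable data and controls. In general, a \emph{bounded solution} is a solution in $\mathcal H_T\cap L^\infty(\Omega\times Q)$. There is at most one for given data and controls, because any two solve the same truncated equation. The uncontrolled equation may blow up, so existence up to time $T$ is part of what the control must achieve.
\end{remark}

We call $y_0\in L^\infty(G)$ \emph{null controllable by $H$ in time $T$} if there is $H\in L^2_{\mathbb F}(0,T;L^2(G))$ such that \eqref{eq} with $h=0$ has a bounded solution with $y(T)=0$ in $G$, $\PP$-a.s.

Null controllability of forward equations by the pair $(h,H)$ goes back to Tang and Zhang \cite{TZ} for linear parabolic equations, and to Fu and Liu \cite{FL} for linear Ginzburg--Landau equations. Hern\'andez-Santamar\'ia, Le Balc'h and Peralta \cite{HLP} treated parabolic equations with globally Lipschitz nonlinearities, and Zhang, Xu and Liu \cite{ZXL} allowed a dependence on the gradient. The closest work to ours is that of Zhang, Gao and Yuan \cite[Theorem 1.1]{ZGY}. They prove that \eqref{eq} is null controllable by $(h,H)$ for all $y_0\in L^2(G)$ when $F=0$ and $f$ is globally Lipschitz. They ask whether one control can suffice, and whether superlinear nonlinearities can be allowed.

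Recent work on a single control keeps $h$ and removes $H$. Huang and Liu \cite{HL} show that this can fail even for a linear heat equation with a smooth noise coefficient. Positive results under structural conditions on the noise are given in \cite{HP,LW}. For locally Lipschitz nonlinearities, \cite{HLPs} controls small states with high probability. The deterministic cubic Ginzburg--Landau equation is locally null controllable \cite{RZ,XZ}. In the defocusing case, however, small-time global null controllability fails as soon as the control region misses a ball \cite[Theorem 3]{XZ}. We know of no earlier global null controllability theorem for the stochastic cubic equation.

We keep $H$ and remove $h$. Our main theorem is the following.

\begin{theorem}\label{main}
Assume $(H_1)$--$(H_4)$. Then every $y_0\in L^\infty(G)$ is null controllable by $H$ in every time $T>0$.
\end{theorem}

For $f=0$ and deterministic principal coefficients, we determine exactly which $F$ have this property.

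\begin{theorem}\label{sharp}
Assume $(H_1)$--$(H_3)$, with $f=0$ and $a^{jk}$ independent of $\omega$.
\begin{enumerate}
\item[\rm(i)] Every $y_0\in L^\infty(G)$ is null controllable by $H$ in every time $T>0$ if and only if $\sup_{z\in\CC}|F(z)-cz|=\infty$ for all $c\in\CC$.
\item[\rm(ii)] The states that are null controllable by $H$ in time $T$ form a neighbourhood of $0$ in $L^\infty(G)$ for every $T>0$ if and only if $F$ is not of the form $F(z)=cz$.
\end{enumerate}
\end{theorem}

For power nonlinearities, the initial state need not be bounded.

\begin{theorem}\label{rough}
Assume $(H_1)$ and $(H_3)$, with $f$ and $g$ globally Lipschitz in $y$, uniformly in $(\omega,t,x)$. Let $F(z)=\kappa|z|^{p-1}z$, where $p>1$ and $\kappa\in\CC\setminus\{0\}$. Let $2\le q<\infty$ and $q>n(p-1)/2$. Then for every $T>0$ and $y_0\in L^q(G)$ there is $H\in L^2_{\mathbb F}(0,T;L^2(G))$ such that \eqref{eq} with $h=0$ has a solution $y\in\mathcal H_T$ with
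\[
t^{n/(2q)}y\in L^\infty(\Omega\times Q),\qquad y(T)=0\ \text{ in }G,\ \PP\text{-a.s.}
\]
In particular, this holds for every $y_0\in L^2(G)$ if $1<p<1+4/n$.
\end{theorem}

The proof of Theorem \ref{main} is constructive and uses no Carleman estimate. A rapidly oscillating wave does not decay under the parabolic flow if it is translated by a Brownian motion of the right variance, and $H$ can produce this translation. The wave has mean zero, but its image under $F$ need not. By choosing the profile of the wave, we make the local mean of $F(y)$ act as a strong damping. This reduces the supremum norm of the state by a fixed factor, along almost every path. Next, a martingale doubles the state or annihilates it, each with probability $1/2$. We alternate the two operations. The cost of the $k$th round grows polynomially in $k$, while the round is needed only with probability $2^{1-k}$. The total expected cost is therefore finite.

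Several of these ideas come from elsewhere. Using a nonlinearity to turn large, fast inputs into new directions of motion is the principle of the Agrachev--Sarychev method \cite{AS}; see \cite{Ne} for the Ginzburg--Landau equation. Placing oscillations in small cells to prescribe nonlinear averages is standard in convex integration \cite{DS}. Our profiles are analytic martingales (see \cite{BS}), generated by the walk on spheres of \cite{Mu}. Iteration on shrinking time intervals goes back to \cite{LR}. Brownian translations and the doubling martingale are classical, and we absorb $g$ into $H$ as in \cite{HLP,ZGY}.

\begin{remark}\label{examples}
Assumption $(H_4)$ holds in the following cases.
\begin{enumerate}
\item[\rm(a)] $F(z)=\kappa|z|^{p-1}z$ with $p>1$ and $\kappa\neq0$, and $\mu(r)=o(r^p)$. Indeed, $\Lambda(r)=|\kappa|(2^{p-1}-1)r^p/8$. This covers the cubic and cubic--quintic equations.
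\item[\rm(b)] $f$ is globally Lipschitz and $\limsup_{r\to\infty}|F(r)|/(r\ln r)=\infty$, as for $F(z)=e^{|z|^2}z$. Indeed, if $(H_4)$ failed, the oscillation of $\phi$ on $[r,2r]$ would be bounded for large $r$, and so $\phi(r)=O(\ln r)$.
\end{enumerate}
\end{remark}

\begin{remark}
Theorems \ref{main} and \ref{rough} answer the two questions of \cite{ZGY} for the forward equation, within the class $(H_2)$, $(H_4)$. The case $F=0$ of \cite{ZGY} is complementary: by Theorem \ref{sharp}(ii), the control $h$ cannot in general be removed there. As in \cite{ZGY}, $H$ acts on all of $G$. Unlike \cite{ZGY}, we assume no time regularity of $a^{jk}$, but we require the bound in $(H_1)$ to be uniform in $\omega$. We do not treat the backward equation, nor arbitrary $L^2$ data when $p\ge1+4/n$.
\end{remark}

Section 2 proves Theorem \ref{main}, by way of the quantitative Theorem \ref{quant}. Section 3 proves Theorems \ref{sharp} and \ref{rough}.

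\section{Controllability of bounded states by the diffusion control}

\subsection{Estimates for the linear complex Ginzburg--Landau equation}

In this subsection $\omega$ is fixed and $Q_1=(0,1)\times G$. Let $U(t,s)$ be the evolution operator of $\partial_t-\cA$ with the Dirichlet condition, and put
\[
(\cU S)(t)=\int_0^tU(t,s)S(s)\,\dd s.
\]
A source defined on part of $Q_1$ is always extended by zero.

The real and imaginary parts of $\partial_tu=\cA u$ form a strongly parabolic system, with coefficients that are measurable in $t$ and Lipschitz in $x$. We quote two results on such systems. By $(H_1)$, their constants do not depend on $\omega$.

First, by Cho, Dong and Kim \cite[Corollary 4.11]{CDK}, the kernel of $U(t,s)$ is bounded by $C(t-s)^{-n/2}\exp(-|x-x'|^2/(C(t-s)))$ for $0\le s<t\le1$. By Young's inequality, there is $C_0\ge1$ such that
\begin{equation}\label{gauss}
\|U(t,s)u\|_{q_2}\le C_0(t-s)^{-\frac n2(\frac1{q_1}-\frac1{q_2})}\|u\|_{q_1},\qquad1\le q_1\le q_2\le\infty.
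\end{equation}
Second, write $\cA$ in nondivergence form. The $L^q$ theory of Dong and Kim \cite{DK} for the Dirichlet problem in a bounded domain gives
\begin{equation}\label{maxreg}
\|\partial_t\cU S\|_{L^q(Q_1)}+\|\cU S\|_{L^q(0,1;W^{2,q}(G))}\le C_q\|S\|_{L^q(Q_1)},\qquad1<q<\infty.
\end{equation}
Put $q_0=2n+2$. Morrey's embedding in the variables $(t,x)$ then yields
\begin{equation}\label{holder}
\|\cU S\|_{C^{1/2}(\overline{Q_1})}\le C\|S\|_{L^{q_0}(Q_1)}.
\end{equation}

The next lemma shows that a source of polynomial size has a uniformly small effect if it is small in a weak sense.

\begin{lemma}\label{weak}
Let $\beta\ge0$ and $M\ge1$. Suppose that $|S|\le M^\beta$ in $Q_1$ and that, for a.e.\ $t$,
\[
\Big|\int_GS(t)\varphi\,\dd x\Big|\le M^{-1}\|\varphi\|_{W^{2,1}(G)}\qquad\text{for all }\varphi\in W^{2,1}(G).
\]
Then $\|\cU S\|_{L^\infty(Q_1)}\le CM^{-1/2}$, with $C$ independent of $M$, $S$ and $\omega$.
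\end{lemma}

\begin{proof}
Let $w=\cU S$ and $q=q_0(2\beta+1)$. Given $\psi\in L^\infty(Q_1)$, let $\varphi$ solve $-\partial_t\varphi-\cA\varphi=\psi$, $\varphi(1)=0$, with the Dirichlet condition. The operator $\cA$ is symmetric for the bilinear pairing. Applying \eqref{maxreg} to the time-reversed equation, with the conjugate exponent $q'$, we get
\[
\Big|\int_{Q_1}w\psi\Big|=\Big|\int_{Q_1}S\varphi\Big|\le CM^{-1}\|\psi\|_{L^{q'}(Q_1)}.
\]
Thus $\|w\|_{L^q(Q_1)}\le CM^{-1}$, while $\|w\|_{C^{1/2}}\le CM^\beta$ by \eqref{holder}. A ball of radius $d\le1$ centred in $Q_1$ meets $Q_1$ in a set of measure at least $d^{n+1}/C$. Averaging $w$ over such sets gives
\[
\|w\|_{L^\infty(Q_1)}\le C\big(d^{-(n+1)/q}M^{-1}+d^{1/2}M^\beta\big).
\]
Take $d=M^{-2\beta-1}$.
\end{proof}

\subsection{Profiles with a prescribed nonlinear mean}

Let $\TT=\mathbb R/2\pi\mathbb Z$, and write $\av{\cdot}$ for the mean over $\TT^L$. A \emph{profile} is a trigonometric polynomial $\Psi(\theta)=\sum_m\widehat\Psi(m)e^{\ii m\cdot\theta}$ on $\TT^L$ all of whose frequencies satisfy
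\begin{equation}\label{spec}
m\neq0,\quad\text{and the last nonzero entry of $m$ equals }1.
\end{equation}
A profile on $\TT^L$ is also a profile on $\TT^{L'}$ for $L'>L$. Condition \eqref{spec} will allow us to compensate for the dispersion caused by $b$.

\begin{lemma}\label{profile}
Suppose that $\Lambda(r)>0$, and let $\eta>0$. There are an integer $L$, a finite set $\mathcal P$ of profiles on $\TT^L$, and a Borel map $(z,D)\mapsto\Psi_{z,D}\in\mathcal P$, defined for $|z|\le r/20$ and $|D|\le\Lambda(r)$, such that
\begin{equation}\label{prof}
\max_{\TT^L}|z+\Psi_{z,D}|<\frac{5r}2,\qquad
\big|\av{F(z+\Psi_{z,D})}-\phi(r)z-D\big|<\eta.
\end{equation}
\end{lemma}

\begin{proof}
For a fixed profile, \eqref{prof} is an open condition on $(z,D)$. By compactness, it suffices to find a profile for each pair $(z,D)$. One then extracts a finite list and selects the first admissible member.

Fix $(z,D)$. Choose $R\in(r,2r]$ such that $d=\phi(R)-\phi(r)$ has modulus $8\Lambda(r)/r$. Then $|D/d|\le r/8$.

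\medskip\noindent{\bf Step 1.} Define
\[
Z_0=z,\qquad Z_l=Z_{l-1}+(r-|Z_{l-1}|)e^{\ii\theta_l}.
\]
By induction, $|Z_l|\le r$, $\av{Z_l}=z$, $\av{(Z_l-z)^2}=0$, and
\[
\av{|Z_l-z|^2}=\av{|Z_l|^2}-|z|^2=\sum_{j<l}\av{(r-|Z_j|)^2}.
\]
These sums are bounded, so $\av{(r-|Z_l|)^2}\to0$. The function $F(\xi)-\phi(r)\xi$ is Lipschitz on $\{|\xi|\le r\}$ and vanishes for $|\xi|=r$. Hence
\begin{equation}\label{circle}
\av{|F(Z_l)-\phi(r)Z_l|}\to0\qquad(l\to\infty).
\end{equation}
For $\vartheta\in\mathbb R$, let $X=\mathrm{Re}(e^{-\ii\vartheta}(Z_l-z))$. Then $\av X=0$, $\av{X^2}=\frac12\av{|Z_l-z|^2}$ and $|X|\le r+|z|$. Therefore
\[
\av{(\mathrm{Re}(e^{-\ii\vartheta}Z_l))^+}\ge\tfrac12\av{|X|}-|z|
\ge\frac{\av{|Z_l|^2}-|z|^2}{4(r+|z|)}-|z|
\longrightarrow\frac{r-5|z|}4\ge\frac{3r}{16}.
\]
Fix $L_1\geq1$ so large that, for $l=L_1$, the left side is at least $r/8$ for all $\vartheta$, and the mean in \eqref{circle} is less than $\eta/3$.

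By Lyapunov's convexity theorem \cite[Theorem 5.5]{Ru}, the set
\[
\{\av{\chi_AZ_{L_1}}:A\subset\TT^{L_1}\text{ Borel}\}
\]
is compact and convex. We have just shown that its support function is at least $r/8$ in every direction. So it contains the disc $\{|\xi|\le r/8\}$, and we can choose $A$ with $\av{\chi_AZ_{L_1}}=D/d$.

\medskip\noindent{\bf Step 2.} On $A$ we continue the walk towards the circle of radius $R$:
\[
Y_{L_1}=Z_{L_1},\qquad Y_l=Y_{l-1}+\chi_A(R-|Y_{l-1}|)e^{\ii\theta_l}\quad(l>L_1).
\]
Then $|Y_l|\le R$, $\av{\chi_AY_l}=D/d$, and $Y_l=Z_{L_1}$ off $A$. The argument for \eqref{circle} gives $L>L_1$ with $\av{\chi_A|F(Y_L)-\phi(R)Y_L|}<\eta/3$. Consequently $\av{F(Y_L)}$ lies within $2\eta/3$ of
\[
\phi(r)(z-D/d)+\phi(R)D/d=\phi(r)z+D.
\]
The function $Y_L-z$ is a sum of terms $P_l(\theta_1,\dots,\theta_{l-1})e^{\ii\theta_l}$ with $P_l$ bounded, so its frequencies satisfy \eqref{spec}. Its convolutions $\Psi$ with the product Fej\'er kernels are therefore profiles. They satisfy $|z+\Psi|\le R\le2r$ and converge to $Y_L-z$ in $L^1(\TT^L)$. Since $F$ is Lipschitz on $\{|\xi|\le2r\}$, one of them satisfies \eqref{prof}.
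\end{proof}

\subsection{A quantitative controllability result}

With $C_0$ as in \eqref{gauss}, set
\[
\varepsilon=2^{-9}C_0^{-3},\qquad C_1=\ln(64C_0^2).
\]

\begin{theorem}\label{quant}
Assume $(H_1)$--$(H_3)$. Let $0\le T_1<T\le1$, $r>0$ and $\delta_1>0$, and put $\rho_1=2C_0\delta_1$. Suppose that
\begin{equation}\label{cond}
20\rho_1\le r,\quad\ \rho_1|\phi(r)|\le\varepsilon\Lambda(r),\quad\ \mu(3r)\le\varepsilon\Lambda(r),\quad\ 4C_1\rho_1\le(T-T_1)\Lambda(r).
\end{equation}
Let $y(T_1)$ be $\mathcal F_{T_1}$-measurable with $\|y(T_1)\|_\infty\le\delta_1$ a.s. Then there is $H\in L^2_{\mathbb F}(T_1,T;L^2(G))$ such that the equation in \eqref{eq} with $h=0$ has a solution on $[T_1,T]$, starting from this state, with $|y|\le3r$ and $y(T)=0$ a.s.
\end{theorem}

We assume \eqref{cond} throughout this subsection and write $\Lambda=\Lambda(r)$, which is positive. Fix $L$, $\mathcal P$ and $\Psi_{z,D}$ from Lemma \ref{profile} with $\eta=\varepsilon\Lambda$. Then
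\begin{equation}\label{drift}
|\av{F(z+\Psi_{z,D})}-D|\le2\varepsilon\Lambda\qquad\text{for }|z|\le\rho_1,\ |D|\le\Lambda.
\end{equation}
The function $\cN(z)=F(\pi_{3r}z)+f(\omega,t,x,\pi_{3r}z)$ is bounded and globally Lipschitz, uniformly in $(\omega,t,x)$, and $\cN(0)=0$. We work with the well-posed equation
\begin{equation}\label{trunc}
\dd y-\cA y\,\dd t=\cN(y)\dd t+H\dd B(t),\qquad y|_{\partial G}=0.
\end{equation}
Constants $C$ may now depend on the coefficients and on $r,\delta_1,\mathcal P$. They do not depend on $\omega$, nor on the quantities $\delta,t_0,u,M$ introduced below.

\begin{lemma}\label{contract}
There are $C,\nu>0$ with the following property. Let $0<\delta\le\delta_1$, and put
\[
\rho=2C_0\delta,\qquad\lambda=\Lambda/\rho,\qquad\tau=C_1/\lambda.
\]
Let $[t_0,t_0+\tau]\subset[0,1]$, and let $u$ be $\mathcal F_{t_0}$-measurable with $\|u\|_\infty\le\delta$ a.s. Then there is a progressively measurable $H$ with $|H|\le C\delta^{-\nu}$ such that the solution of \eqref{trunc} with $y(t_0)=u$ satisfies, almost surely,
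\[
|y|\le3r\ \text{ in }(t_0,t_0+\tau)\times G,\qquad\|y(t_0+\tau)\|_\infty\le\frac{\delta}{16C_0}.
\]
\end{lemma}

\begin{proof}
Let $M\ge1/\tau$ be a large integer. It will be chosen in Step 4.

\medskip\noindent{\bf Step 1: The control.}
Put $t_i=t_0+i\tau/M$ for $0\le i\le M$. Consider those open cubes $K$ of the grid $(2\pi/M)\mathbb Z^n$ that lie in $G$. They cover $G$ up to a set of measure at most $C/M$. We call the sets $I=(t_i,t_{i+1})\times K$ \emph{cells}.

For each cell, choose $\zeta^I\in C_c^\infty(I;[0,1])$ that equals $1$ on $I$ outside a set of measure at most $C|I|/M$. We use transition layers of width comparable to $M^{-2}$ in space and to $\tau M^{-2}\ge M^{-3}$ in time. Thus
\begin{equation}\label{cut}
|\nabla_x^j\zeta^I|\le CM^{2j}\quad(0\le j\le3),\qquad
|\nabla_x^j\partial_t\zeta^I|\le CM^{3+2j}\quad(j=0,1).
\end{equation}
Let $x_K$ be the centre of $K$. Put $\alpha_K(t)=a^{11}(t,x_K)$ and $N_l=M^{7l}$. Define the phases $\theta^K=(\theta^K_1,\dots,\theta^K_L)$ by
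\[
\theta^K_l(t,x)=N_lx_1+N_l\int_{t_0}^t\sqrt{2a\alpha_K(s)}\,\dd B(s)-bN_l^2\int_{t_0}^t\alpha_K(s)\,\dd s.
\]
Suppose that $y$ is known up to time $t_i$. For $I=(t_i,t_{i+1})\times K$, set
\[
z_I=\pi_\rho\Big(\frac1{|K|}\int_Ky(t_i,x)\,\dd x\Big),\qquad\Psi_I=\Psi_{z_I,-\lambda z_I}.
\]
This is well defined, since $|z_I|\le\rho_1$ and $|\lambda z_I|\le\Lambda$. Both $z_I$ and $\Psi_I$ are $\mathcal F_{t_i}$-measurable. On $I$, define the wave and the control by
\begin{equation}\label{control}
W=\zeta^I\Psi_I(\theta^K),\qquad
H=\zeta^I\sqrt{2a\alpha_K}\sum_{l=1}^LN_l\frac{\partial\Psi_I}{\partial\theta_l}(\theta^K).
\end{equation}
Outside the cells, put $W=H=0$. Solving \eqref{trunc} on $[t_i,t_{i+1}]$ continues the recursion. The resulting $H$ is progressively measurable and $|H|\le CM^{7L}$. Also $W(t_i)=0$ for all $i$.

\medskip\noindent{\bf Step 2: The wave almost solves the linear equation.}
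By It\^o's formula and \eqref{control},
\[
\dd W=(\cA W+\cR_1)\dd t+H\dd B(t)
\]
for a function $\cR_1$ supported in the cells. We claim that
\begin{equation}\label{res}
|\cR_1|\le CM^{14L},\qquad\Big|\int_G\cR_1(t)\varphi\,\dd x\Big|\le CM^{-1}\|\varphi\|_{W^{2,1}(G)}.
\end{equation}

Fix a cell, and drop the labels $I$ and $K$ from $\zeta,\alpha,\theta$. Let $m$ be one of the finitely many frequencies that occur in $\mathcal P$, and let $m_l=1$ be its last nonzero entry. Put
\[
N=\sum_jm_jN_j,\qquad\sigma=\sum_jm_jN_j^2,\qquad E=e^{\ii m\cdot\theta}.
\]
Then $N=N_l(1+O(M^{-7}))$ and $\sigma=N_l^2(1+O(M^{-14}))$. For large $M$, it follows that
\begin{equation}\label{freq}
\tfrac12M^7\le N\le2M^{7L},\qquad|N^2-\sigma|\le CM^{-7}N^2.
\end{equation}
For fixed $t$, $E$ is a constant of modulus one times $e^{\ii Nx_1}$. Moreover,
\[
\dd E=-(aN^2+\ii b\sigma)\alpha E\,\dd t+\ii N\sqrt{2a\alpha}\,E\,\dd B(t).
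\]
So on the cell, $\cR_1$ is a combination, with the bounded coefficients $\widehat\Psi_I(m)$, of the functions
\begin{equation}\label{four}
(\partial_t\zeta)E+\ii b\alpha(N^2-\sigma)\zeta E-(a+\ii b)\alpha N^2\zeta E-\cA(\zeta E).
\end{equation}
This gives the first bound in \eqref{res}.

For the second, write $X\simeq Y$ when $|X-Y|\le CM^{-1}\|\varphi\|_{W^{2,1}(K)}$. Suppose that $\xi$ has compact support in $K$ and $\|\xi\|_{W^{1,\infty}}\le CM^6$. One integration by parts in $x_1$, together with \eqref{freq}, gives
\begin{equation}\label{ibp}
\int_K\xi E\varphi\simeq0,\qquad\int_K\xi E\varphi_k\simeq0\quad(1\le k\le n).
\end{equation}
By \eqref{cut} and $(H_1)$, we may take for $\xi$ any of $\partial_t\zeta$, $\zeta_j$, $\zeta_{11}$ and $\zeta a^{jk}_j$. In particular, the first term of \eqref{four}, tested against $\varphi$, is $\simeq0$. Next,
\begin{equation}\label{principal}
-N^2\int_K\zeta E\varphi=\int_KE(\zeta\varphi)_{11}\simeq\int_K\zeta E\varphi_{11}.
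\end{equation}
Hence $N^2|\int_K\zeta E\varphi|\le C\|\varphi\|_{W^{2,1}(K)}$. By \eqref{freq}, the second term of \eqref{four}, tested against $\varphi$, is also $\simeq0$.

Finally, we use \eqref{ibp} and the bound $|a^{jk}(t,x)-a^{jk}(t,x_K)|\le C/M$ on $K$:
\begin{align*}
\frac1{a+\ii b}\int_K\cA(\zeta E)\varphi
&=\sum_{j,k}\int_K\zeta E\,(a^{jk}\varphi_{jk}+a^{jk}_j\varphi_k)\\
&\simeq\sum_{j,k}a^{jk}(t,x_K)\int_K\zeta E\varphi_{jk}
\simeq\alpha\int_K\zeta E\varphi_{11}.
\end{align*}
The last step holds because $\int_K\zeta E\varphi_{jk}=-\int_K\zeta_jE\varphi_k\simeq0$ for $j\ne1$, and symmetrically for $k\ne1$. By \eqref{principal}, the contributions of the last two terms of \eqref{four} cancel in the sense of $\simeq$. Summing over $m$ and $K$ proves \eqref{res}.

Put $w_1=-\cU\cR_1$. By Lemma \ref{weak},
\begin{equation}\label{w1}
\|w_1\|_{L^\infty(Q_1)}\le CM^{-1/2}.
\end{equation}
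The stochastic integrals cancel in $v=y-W-w_1$. Thus, for almost every $\omega$, $v$ is the weak solution of
\begin{equation}\label{veq}
\partial_tv=\cA v+\cN(y),\qquad v|_{\partial G}=0,\qquad v(t_0)=u.
\end{equation}
We fix such an $\omega$ for the rest of the proof. Since $\cN$ is bounded, \eqref{gauss} gives
\begin{equation}\label{vbd}
\|v(t)\|_\infty\le C_0\delta+C(t-t_0).
\end{equation}
Let $\psi(t)=\min\{1,M^{1/4}(t-t_0)\}$. On $[t_0,t_0+\tau]$ we have $\psi v=\cU(\psi'v+\psi\cN(y))$, so $\|\psi v\|_{C^{1/2}}\le CM^{1/4}$ by \eqref{holder}. In particular, $v$ is continuous on $(t_0,t_0+\tau]\times\overline G$. Cells have diameter at most $C/M$, and $y(t_i)=v(t_i)+w_1(t_i)$. Therefore
\begin{equation}\label{sample}
\Big|v-\frac1{|K|}\int_Ky(t_i,x)\,\dd x\Big|\le CM^{-1/4}
\quad\text{on }(t_i,t_{i+1})\times K,\ \text{ if }t_i\ge t_0+M^{-1/4}.
\end{equation}

\medskip\noindent{\bf Step 3: Averaging the nonlinearity.}
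Define
\[
\cR_2=F(z_I+\Psi_I(\theta^K))-\av{F(z_I+\Psi_I)}
\]
on each cell $I$, and $\cR_2=0$ elsewhere. The function $\Phi=F(z_I+\Psi_I)$ has norm at most $C$ in $W^{1,\infty}(\TT^L)$. Let $\Phi^{(l)}$ be its mean over $\theta_{l+1},\dots,\theta_L$, so that
\[
\Phi-\av\Phi=\sum_{l=1}^L\big(\Phi^{(l)}-\Phi^{(l-1)}\big).
\]
The $l$th term is Lipschitz, depends only on $\theta_1,\dots,\theta_l$, and has mean zero in $\theta_l$.

Cut the $x_1$-side of $K$ into $N_l/M$ intervals of length $2\pi/N_l$. On each of them $\theta^K_l$ runs through exactly one period, while $\theta^K_1,\dots,\theta^K_{l-1}$ vary by at most $2\pi M^{-7}$. So the mean over $K$ of the $l$th term is $O(M^{-7})$, and the same holds for $\cR_2(t)$. Since $|\cR_2|\le C$, Poincar\'e's inequality in $L^1(K)$ gives
\[
\Big|\int_K\cR_2(t)\varphi\,\dd x\Big|\le CM^{-1}\|\varphi\|_{W^{1,1}(K)}.
\]
Summing over $K$ and applying Lemma \ref{weak}, we obtain
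\begin{equation}\label{R2}
\|\cU\cR_2\|_{L^\infty(Q_1)}\le CM^{-1/2}.
\end{equation}

\medskip\noindent{\bf Step 4: The effective damping.}
Let $t^*$ be the largest time in $[t_0,t_0+\tau]$ such that $\|v(t)\|_\infty\le\rho$ on $[t_0,t^*]$. By \eqref{vbd}, $t^*>t_0$. Put $Q^*=(t_0,t^*)\times G$.

We require $M$ to be so large that the right side of \eqref{w1} is at most $\rho$. In $Q^*\cap I$ we have
\[
y=\big(z_I+\zeta^I\Psi_I(\theta^K)\big)+(v-z_I)+w_1.
\]
The first bracket is a convex combination of $z_I$ and $z_I+\Psi_I(\theta^K)$. So $|y|\le5r/2+3\rho\le3r$, by \eqref{prof} and \eqref{cond}. In the rest of $Q^*$, $|y|\le2\rho$. Hence $\cN(y)=F(y)+f(y)$ in $Q^*$.

On $Q^*$, define
\[
\cR_0=f(y)+\sum_I\chi_I\big(\av{F(z_I+\Psi_I)}+\lambda z_I\big),\qquad
\cR_3=\cN(y)+\lambda v-\cR_0-\cR_2.
\]
By \eqref{cond} and \eqref{drift}, $|\cR_0|\le3\varepsilon\Lambda$. Outside the cells $\cR_3=F(y)+\lambda v$, while in $Q^*\cap I$,
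\[
\cR_3=F(y)-F(z_I+\Psi_I(\theta^K))+\lambda(v-z_I).
\]
Since $\lambda\rho=\Lambda$, we have $|\cR_3|\le C$ throughout $Q^*$.

Call a point of $Q^*$ \emph{good} if it lies in a cell with $t_i\ge t_0+M^{-1/4}$ and $\zeta^I=1$ there. The other points of $Q^*$ form a set of measure at most $CM^{-1/4}$. At a good point, \eqref{sample} and $\pi_\rho v=v$ give $|v-z_I|\le CM^{-1/4}$. Together with \eqref{w1}, this yields
\[
|\cR_3|\le C(1+\lambda)M^{-1/4}\le C\delta^{-1}M^{-1/4}
\]
at good points. Hence $\|\cR_3\|_{L^{q_0}(Q^*)}\le C\delta^{-1}M^{-1/(4q_0)}$. Put $w_2=\cU(\cR_2+\cR_3)$. By \eqref{holder}, \eqref{w1} and \eqref{R2},
\begin{equation}\label{errors}
\|w_1\|_{L^\infty(Q_1)}+\|w_2\|_{L^\infty(Q_1)}\le C\delta^{-1}M^{-1/(4q_0)}.
\end{equation}

Now take $M=\lceil C_2\delta^{-8q_0}\rceil$. Recall that $\delta\le\delta_1$ and that $\tau$ and $\rho$ are fixed multiples of $\delta$. So $C_2$ can be chosen, independently of $\delta,t_0,u,\omega$, such that all earlier requirements on $M$ hold and the right side of \eqref{errors} is at most $\delta/(64C_0^2)$. This gives $|H|\le C\delta^{-\nu}$ with $\nu=56q_0L$.

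By \eqref{veq},
\[
\partial_t(v-w_2)=(\cA-\lambda)(v-w_2)+\cR_0-\lambda w_2\quad\text{in }Q^*,\qquad(v-w_2)(t_0)=u.
\]
The evolution operator of this equation is $e^{-\lambda(t-s)}U(t,s)$. For $t_0\le t\le t^*$, Duhamel's formula and \eqref{gauss} give
\begin{align*}
\|v(t)\|_\infty+\|w_1(t)\|_\infty
&\le C_0e^{-\lambda(t-t_0)}\delta+\frac{3C_0\varepsilon\Lambda}\lambda
+2C_0\big(\|w_1\|_{L^\infty(Q_1)}+\|w_2\|_{L^\infty(Q_1)}\big)\\
&\le C_0e^{-\lambda(t-t_0)}\delta+\frac{3\delta}{64C_0}.
\end{align*}
Here we used $3C_0\varepsilon\Lambda/\lambda=6C_0^2\varepsilon\delta\le\delta/(64C_0)$. The last bound is strictly less than $\rho$, so $t^*=t_0+\tau$ by continuity. Thus $|y|\le3r$ on the whole interval. Finally, $W(t_0+\tau)=0$ and $e^{-\lambda\tau}=1/(64C_0^2)$, so $\|y(t_0+\tau)\|_\infty\le\delta/(16C_0)$.
\end{proof}

The second operation reaches zero exactly, with probability at least $1/2$. Let $\kappa_0\ge1$ be a Lipschitz constant of $\cN$, and put $\tau_*=(\ln2)/(C_0\kappa_0)$.

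\begin{lemma}\label{double}
Let $0\le t'<t''\le1$ with $t''-t'\le\tau_*$. Let $u$ be $\mathcal F_{t'}$-measurable with $\|u\|_\infty\le d$ a.s., where $d$ is a constant. Then there is a progressively measurable $H$ with
\[
\EE\int_{t'}^{t''}\|H\|_2^2\,\dd t\le4C_0^2|G|d^2
\]
such that the solution of \eqref{trunc} with $y(t')=u$ satisfies $\|y(t)\|_\infty\le4C_0d$ on $[t',t'']$ a.s., and $y(t'')=0$ a.s.\ on $\{B(t'')\le B(t')\}$.
\end{lemma}

\begin{proof}
Let $X(t)=2\PP(B(t'')>B(t')\mid\mathcal F_t)$. This continuous martingale satisfies $X(t')=1$, $0<X<2$ on $[t',t'')$, and $X(t'')=2\chi_{\{B(t'')>B(t')\}}$. Write $\dd X=\gamma\,\dd B$. By It\^o's isometry, $\EE\int_{t'}^{t''}\gamma^2\dd t=1$.

For $t<t''$, the map $z\mapsto X^{-1}\cN(Xz)$ is $\kappa_0$-Lipschitz and vanishes at $0$. By Picard iteration and \eqref{gauss}, the random equation
\[
\partial_tV=\cA V+X^{-1}\cN(XV),\qquad V|_{\partial G}=0,\qquad V(t')=u
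\]
has an adapted solution with $\|V(t)\|_\infty\le C_0d\,e^{C_0\kappa_0(t-t')}\le2C_0d$. By the product rule, $y=XV$ solves \eqref{trunc} with $H=\gamma V$. This pair has the stated properties.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{quant}]
For $k\ge1$, set
\[
\delta_k=\frac{\delta_1}{k^2},\qquad\tau_k=\frac{C_1\rho_1}{\Lambda k^2},\qquad T_{k+1}=T_k+\tau_k+\min\{\tau_k,\tau_*\}.
\]
Thus $\tau_k$ is the duration in Lemma \ref{contract} for $\delta=\delta_k$. By \eqref{cond} and $\sum k^{-2}<2$, we have $T_\infty=\lim T_k<T$. Define
\[
\Omega_1=\Omega,\qquad\Omega_{k+1}=\Omega_k\cap\{B(T_{k+1})>B(T_k+\tau_k)\}.
\]
Then $\Omega_k\in\mathcal F_{T_k}$ and $\PP(\Omega_k)=2^{1-k}$.

We construct $H$ inductively so that the solution of \eqref{trunc} satisfies, almost surely,
\begin{equation}\label{induct}
\|y(T_k)\|_\infty\le\delta_k,\qquad y(T_k)=0\ \text{ off }\Omega_k.
\end{equation}
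This holds for $k=1$. Given \eqref{induct}, apply Lemma \ref{contract} on $[T_k,T_k+\tau_k]$. Then apply Lemma \ref{double} on $[T_k+\tau_k,T_{k+1}]$ with $d=\delta_k/(16C_0)$. Multiply the resulting state and control by $\chi_{\Omega_k}$. Since $\cN(0)=0$ and $\Omega_k\in\mathcal F_{T_k}$, the new pair still solves \eqref{trunc}, with the same value at $T_k$.

During the second operation, $|y|\le\delta_k/4\le\delta_{k+1}$. So \eqref{induct} holds for $k+1$, and $|y|\le3r$ on $[T_k,T_{k+1}]$. The cost of this round is
\[
\EE\int_{T_k}^{T_{k+1}}\|H\|_2^2\,\dd t\le C\,\PP(\Omega_k)\delta_k^{-2\nu}+C\delta_k^2\le C\big(2^{-k}k^{4\nu}+k^{-4}\big),
\]
which is summable. With $H=0$ on $[T_\infty,T]$, we obtain $H\in L^2_{\mathbb F}(T_1,T;L^2(G))$.

Let $y$ be the variational solution of \eqref{trunc} on $[T_1,T]$ for this control. By uniqueness, it agrees with the process above on each $[T_1,T_k]$. Off $\Omega_k$ we have $y(T_k)=0$ and $H=0$ on $[T_k,T]$. Uniqueness, applied to $\chi_{\Omega\setminus\Omega_k}y$, shows that $y=0$ on $[T_k,T]$ off $\Omega_k$. Since $\PP(\Omega_k)\to0$, it follows that $y=0$ on $[T_\infty,T]$ a.s.

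Finally, $|y|\le3r$ throughout. So $\cN(y)=F(y)+f(y)$, and $g(y)\in L^2_{\mathbb F}(T_1,T;L^2(G))$ by $(H_3)$. Hence $y$ solves the equation in \eqref{eq} with $h=0$ and diffusion control $H-g(y)$.
\end{proof}

\subsection{The proof of Theorem \ref{main}}\label{choice}

A state that has reached zero is kept there by $H=-g(\cdot,0)$, so we may assume $T\le1$. By Theorem \ref{quant}, it suffices to prove the following claim: under $(H_4)$, for all $\delta_1>0$ and $0\le T_1<T\le1$, there is $r$ satisfying \eqref{cond}.

Put $r_0=32\rho_1/\varepsilon$, so that $r_0\ge20\rho_1$. By $(H_4)$, there are $r\ge r_0$ for which $\Lambda(r)/(1+\mu(3r))$ is as large as we wish. Replace such an $r$ by a maximum point of the continuous function $\Lambda$ on $[r_0,r]$. This does not decrease the ratio, because $\mu$ is nondecreasing. We may therefore assume that $\Lambda(s)\le\Lambda(r)$ for $r_0\le s\le r$.

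Choose $J\ge0$ with $2^{-J}r\in[r_0,2r_0)$. Then
\[
|\phi(r)|\le|\phi(2^{-J}r)|+\sum_{j=1}^J\frac{8\Lambda(2^{-j}r)}{2^{-j}r}
\le\max_{[r_0,2r_0]}|\phi|+\frac{16\Lambda(r)}{r_0}.
\]
Hence
\[
\rho_1|\phi(r)|\le\rho_1\max_{[r_0,2r_0]}|\phi|+\frac\varepsilon2\Lambda(r).
\]
The first term on the right does not depend on $r$. So all four inequalities in \eqref{cond} hold once $\Lambda(r)/(1+\mu(3r))$ is large enough. This proves the claim and Theorem \ref{main}. \qed

\section{Exact criteria and controllability of unbounded states}

\subsection{The proof of Theorem \ref{sharp}}

Here $\mu=0$. As before, it is enough to consider $T\le1$.

\medskip\noindent{\bf Step 1: Sufficiency.}
Suppose that $(H_4)$ fails. Then $|\phi(R)-\phi(r)|\le C/r$ for all large $r$ and $r\le R\le2r$. Summing over dyadic intervals gives $|\phi(R)-\phi(r)|\le2C/r$ for all $R\ge r$. So $\phi$ has a limit $c$ at infinity, and $r|\phi(r)-c|\le2C$ for large $r$. Hence $F(z)-cz$ is bounded. The condition in (i) therefore implies $(H_4)$, and Theorem \ref{main} applies.

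If $F$ is not of the form $cz$, then $\phi$ is not constant, and so $\Lambda(r)>0$ for some $r$. For this $r$ and $T_1=0$, condition \eqref{cond} holds when $\delta_1$ is small. Theorem \ref{quant} then gives sufficiency in (ii).

\medskip\noindent{\bf Step 2: Necessity.}
Suppose that $|F(z)-cz|\le C_*$ on $\CC$. Let $y$ be a bounded solution with $h=0$ and $y(T)=0$. The stochastic integral has mean zero and $\cA$ is deterministic, so $Y=\EE y$ solves
\[
\partial_tY=(\cA+c)Y+\EE[F(y)-cy],\qquad Y(0)=y_0,\qquad Y(T)=0.
\]
Duhamel's formula and \eqref{gauss} give
\begin{equation}\label{obstruct}
\|U(T,0)y_0\|_\infty\le C_0C_*Te^{|c|T}.
\end{equation}
Fix a nonzero $u\in L^\infty(G)$. Since $U(T,0)u\to u$ in $L^2(G)$ as $T\to0$, we have $U(T,0)u\ne0$ for small $T$. For such $T$, large multiples of $u$ violate \eqref{obstruct}. This proves necessity in (i). If $F(z)=cz$, we may take $C_*=0$, and then every nonzero multiple of $u$ violates \eqref{obstruct}. This proves necessity in (ii). \qed

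\subsection{The proof of Theorem \ref{rough}}

We first cancel the noise for a short time and let the equation make the state bounded. The fixed point argument is the classical one of Weissler \cite{We}.

Put $\beta=n/(2q)$ and $\vartheta=\beta(p-1)$, so that $\vartheta<1$. For $0<T_1<\min\{T,1\}$, define
\[
\|y\|_*=\sup_{0<t\le T_1}\big(\|y(t)\|_q+t^\beta\|y(t)\|_\infty\big).
\]
Fix $\omega$. By \eqref{gauss}, $\|U(\cdot,0)y_0\|_*\le2C_0\|y_0\|_q$. Let $y$ and $\tilde y$ lie in the ball $\|\cdot\|_*\le4C_0\|y_0\|_q$, and put $S=F(y)+f(y)-F(\tilde y)-f(\tilde y)$. Since $|S|\le C(1+|y|+|\tilde y|)^{p-1}|y-\tilde y|$, we have
\[
\|S(s)\|_q+s^\beta\|S(s)\|_\infty\le Cs^{-\vartheta}\|y-\tilde y\|_*,
\]
with $C$ independent of $\omega$ and $T_1$. By \eqref{gauss}, $\|\cU S(t)\|_q\le Ct^{1-\vartheta}\|y-\tilde y\|_*$, and
\begin{align*}
t^\beta\|\cU S(t)\|_\infty
&\le Ct^\beta\Big(\int_0^{t/2}(t-s)^{-\beta}s^{-\vartheta}\dd s+\int_{t/2}^ts^{-\beta-\vartheta}\dd s\Big)\|y-\tilde y\|_*\\
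&\le Ct^{1-\vartheta}\|y-\tilde y\|_*.
\end{align*}
So for a small deterministic $T_1$, the map $y\mapsto U(\cdot,0)y_0+\cU(F(y)+f(y))$ is $\frac12$-Lipschitz on the ball. It maps the ball into itself, because $F(0)=f(0)=0$. Its fixed point $y$ is adapted, being the limit of the Picard iterates.

Since $q\ge2$, the source $F(y)+f(y)$ is bounded in $L^1(0,T_1;L^2(G))$, uniformly in $\omega$. The energy estimate then gives $y\in\mathcal H_{T_1}$. Thus $y$ solves \eqref{eq} on $[0,T_1]$ with $h=0$ and $H=-g(y)$. This control is square integrable, because $g$ is globally Lipschitz.

The state $y(T_1)$ is $\mathcal F_{T_1}$-measurable and bounded by a deterministic constant. Assumption $(H_4)$ holds by Remark \ref{examples}(a). The claim in Section \ref{choice} and Theorem \ref{quant} provide a control that steers $y(T_1)$ to zero at time $\min\{T,1\}$, along a bounded solution. After that time we take $H=-g(\cdot,0)$. Joining the pieces proves the theorem. \qed

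\end{document}
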